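\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Less Damping, Faster Decay: Sharp Rates for Weakly Coupled Waves with Boundary Feedback in Strictly Convex and Generic Non-convex Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exact decay rates for symmetric weakly coupled wave systems with fewer Neumann boundary feedbacks than equations, under Kalman's rank condition and modulo finitely many undamped modes. In a smooth planar domain with positive curvature, and under the geometric control condition, the rate is governed by the zeros of the Lipschitz damping coefficient. It is $t^{-3/8}$ if there is no zero, $t^{-3(\gamma+1)/(6\gamma+10)}$ if there are finitely many zeros of orders greater than one and the largest order is $\gamma$, and $t^{-1/2}$ if the coefficient vanishes on an arc. Removing damping can therefore accelerate the decay, and every exponent in $[3/8,1/2]$ occurs. For a smooth positive coefficient on a generic non-convex closed curve the rate is $t^{-1/2}$. All these estimates are two-sided.
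\end{abstract}

{\small\it Keywords. coupled wave equations, indirect boundary stabilization, optimal decay rate, Kalman's rank condition, whispering gallery modes}

\section{Introduction and the main result}

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary $\Gamma$ and outward normal $\nu$, and let $a\geqslant0$ be a Lipschitz function on $\Gamma$. Let $A$ and $D$ be real symmetric matrices of order $N$, with $A$ positive definite and $D$ positive semi-definite. We study the system
\begin{equation}\label{sys}
\begin{cases}U''-\Delta U+AU=0&\text{in }\mathbb R^+\times\Omega,\\
\partial_\nu U+a(x)DU'=0&\text{on }\mathbb R^+\times\Gamma,\end{cases}
\end{equation}
under the standing assumption
\begin{equation}\label{kalman}
\rank D<N,\qquad \rank(D,AD,\ldots,A^{N-1}D)=N .
\end{equation}
Some components are thus damped only through the coupling. The decay cannot be exponential, and we ask for its exact rate.

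Indirect damping goes back to Russell \cite{Ru}. Polynomial decay for two weakly coupled equations was proved in \cite{ACK} for internal damping. Boundary damping, with a Dirichlet condition on the undamped component, was treated in \cite{Al,LR}. Rao and Zhang \cite{RZ} recently showed that, for any $N$, Kalman's condition and a smallness assumption on $AD-DA$ turn exponential stability of the scalar equation into polynomial stability of the system. For \eqref{sys} with $a=1$, in domains satisfying a multiplier condition, they obtain the rate $t^{-1/3}$ for the energy norm. On an interval they obtain $t^{-1/2}$ and show that it is sharp. They leave the optimal rate in several dimensions open.

We answer this question for strictly convex and for generic non-convex planar domains. For $a=1$ the rate is $t^{-3/8}$ in the first case and $t^{-1/2}$ in the second. Our main result concerns the dependence on $a$ in the convex case. Although the geometric control condition holds, the exponent depends on the order to which $a$ vanishes, and \emph{it improves as the damping degenerates}. On the unit disc, with arc length $x$, the rates are as follows.
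\[
\begin{array}{c|c|c|c|c}
a(x)&1&\sin^2(x/2)&|\sin(x/2)|^\gamma,\ \gamma>1&\text{zero exactly on a short arc}\\ \hline
\text{rate}&t^{-3/8}&t^{-9/22}&t^{-3(\gamma+1)/(6\gamma+10)}&t^{-1/2}
\end{array}
\]

Here is a heuristic explanation. Consider an undamped wave of frequency $s$ that runs along a convex boundary and meets it at a small angle $\theta$. It excites a damped component of amplitude $\alpha(x)/s$, where, up to constants,
\[
\alpha'+\theta^{-2}a\,\alpha=1 .
\]
The rate of energy loss is $s^{-2}\int\theta^{-2}a\alpha^2=s^{-2}\int\alpha$. A large coefficient $a$ prevents $\alpha$ from building up, so the loss is concentrated where $a$ is small. The worst angle is the smallest one allowed by diffraction, $\theta\approx s^{-1/3}$.

Several ingredients are known. The scale $s^{-1/3}$ is that of Tataru's trace theorem \cite{Ta}, from which the upper bound $t^{-3/8}$ follows quickly. Barnett, Hassell and Tacy \cite{BHT} studied Neumann traces near glancing by means of Rellich identities and frequency decompositions, as we do. Our lower bounds start from the classical whispering gallery ansatz \cite{BB}. For a \emph{single} equation \emph{without} geometric control, the decay rate is known to depend on the vanishing order of an internal damping \cite{DK} and on the weak absorption of grazing waves by a boundary damping \cite{Wa}.

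Section 2 states the theorems and reduces the upper bounds to a problem for two scalar functions. Section 3 solves that problem. Section 4 gives examples. Section 5 proves the matching lower bounds and lists some open questions.

\section{Decay rates and preliminaries}

We write $\|\cdot\|$ and $|\cdot|_\Gamma$ for the $L^2$ norms on $\Omega$ and $\Gamma$. Equip $\cH=H^1(\Omega)^N\times L^2(\Omega)^N$ with the squared norm $\|\nabla U\|^2+\|A^{1/2}U\|^2+\|V\|^2$. System \eqref{sys} defines a contraction semigroup $e^{t\cA}$ on $\cH$, and $\cA^{-1}$ is compact (see \cite[Section 3]{RZ}). Let $\cH_u$ be the closed span of the eigenvectors with imaginary eigenvalues. Its orthogonal complement is invariant. Put
\[
\mathcal N(t)=\big\|e^{t\cA}\cA^{-1}|_{\cH_u^\perp}\big\| .
\]
We say that \eqref{sys} has \emph{decay exponent} $\varrho$ if $\dim\cH_u<\infty$ and
\[
c\,t^{-\varrho}\leqslant\mathcal N(t)\leqslant C\,t^{-\varrho},\qquad t\geqslant1,
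\]
with positive constants $c$ and $C$.

\begin{theorem}\label{main}
Assume \eqref{kalman}. Let $\Omega\subset\mathbb R^2$ be convex, with boundary curvature $\kappa>0$. Suppose that every billiard trajectory has a reflection point at which $a>0$. Then $\dim\cH_u<\infty$ and $ct^{-1/2}\leqslant\mathcal N(t)\leqslant Ct^{-3/8}$ for $t\geqslant1$. Moreover:
\begin{enumerate}
\item[\rm(i)] If $a>0$ on $\Gamma$, the decay exponent is $3/8$.
\item[\rm(ii)] Suppose that the zeros of $a$ form a finite nonempty set $\{x_i\}$, and that $a(x)\asymp|x-x_i|^{\gamma_i}$ near $x_i$, with $\gamma_i>1$. Then the decay exponent is
\[
\frac{3(\gamma+1)}{6\gamma+10},\qquad\gamma=\max_i\gamma_i .
\]
\item[\rm(iii)] If $a$ vanishes on an arc, the decay exponent is $1/2$.
\end{enumerate}
\end{theorem}

A \emph{transversal chord} is a segment whose interior lies in $\Omega$ and which meets $\Gamma$ transversally at both ends. Generalized rays are understood in the sense of \cite{MS,BLR} and are defined for all times.

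\begin{theorem}\label{main2}
Assume \eqref{kalman}. Let $n\geqslant2$ and let $a$ be smooth and positive. Suppose that no line has contact of infinite order with $\Gamma$, and that every generalized ray contains a transversal chord. Then the decay exponent is $1/2$. In the plane, these geometric assumptions hold for a $C^\infty$-residual set of non-convex simple closed curves $\Gamma$.
\end{theorem}

In both settings we shall have the following scalar estimate. For each $\delta>0$ and all large $s$,
\begin{equation}\label{S}
\|u\|\leqslant Cs^{-1}\|(\Delta+s^2)u\|\qquad\text{if }\ \partial_\nu u+is\delta au=0 .
\end{equation}
Under the assumptions of Theorem \ref{main2} it follows from the exponential stabilization theorem of \cite[Section 5]{BLR}. Under those of Theorem \ref{main}, where $a$ is only Lipschitz, it is Proposition \ref{scalar} below.

\begin{remark}
\begin{enumerate}
\item[(i)] The exponents do not depend on $N$, $A$ or $D$, and no smallness is assumed. The energy decays with twice the stated exponent.
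\item[(ii)] Kalman's condition says that $\ker D$ contains no eigenvector of $A$. It is necessary, since otherwise $\cH_u$ has infinite dimension.
\item[(iii)] Let $A=I+\lambda B$, where $(B,D)$ is a fixed pair satisfying \eqref{kalman}. Then $\cH_u=\{0\}$ for small $\lambda\ne0$, by an argument from \cite{RZ}. Indeed, an undamped mode satisfies $\partial_\nu U=0$ and $aDU=0$ on $\Gamma$. Its components in the eigenspaces of $B$ are Neumann eigenfunctions for distinct eigenvalues, so $\|U\|\leqslant C\|DU\|$. On the other hand, \eqref{S} for large frequencies, and compactness and unique continuation for bounded ones, give $\|DU\|\leqslant C|\lambda|\,\|U\|$.
\end{enumerate}
\end{remark}

For $s>0$ let $r(s)\in(0,\infty]$ be the best constant in
\[
\|U\|\leqslant r(s)\,\|(-\Delta+A-s^2)U\|,\qquad U\in H^2(\Omega)^N,\quad\partial_\nu U+isaDU=0 .
\]

\begin{lemma}\label{BT}
Let $\sigma\geqslant0$. If $r(s)\leqslant Cs^{1+\sigma}$ for large $s$, then $\dim\cH_u<\infty$ and $\mathcal N(t)\leqslant Ct^{-1/(2+\sigma)}$. If $\dim\cH_u<\infty$ and $r(s_k)\geqslant cs_k^{1+\sigma}$ along a sequence $s_k\to\infty$ with $s_{k+1}/s_k$ bounded, then $\mathcal N(t)\geqslant ct^{-1/(2+\sigma)}$.
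\end{lemma}

\begin{proof}
Suppose $r(s)<\infty$ and $s\geqslant1$. Let $\mathcal R:(H^1)'\to H^1$ be the solution operator of the above boundary problem in variational form. The real part of the energy identity and duality bound its norms $L^2\to H^1$ and $(H^1)'\to L^2$ by $C(1+sr(s))$. They bound its norm $(H^1)'\to H^1$ by $Cs(1+sr(s))$. The solution of $(is-\cA)(U,V)=(F_1,F_2)$ is
\[
U=\mathcal RF_2+(is)^{-1}\big(F_1-\mathcal R(-\Delta_{\rm Neu}+A)F_1\big),\qquad V=isU-F_1 .
\]
Hence $sr(s)\leqslant\|(is-\cA)^{-1}\|\leqslant C(1+sr(s))$. Negative $s$ are treated by conjugation.

Under the first hypothesis there are thus only finitely many imaginary eigenvalues. On $\cH_u^\perp$ the resolvent exists on $i\mathbb R$ and is $O(|s|^{2+\sigma})$. The upper bound is then the theorem of Borichev and Tomilov \cite{BoT}.

Under the second hypothesis there are unit vectors $Z_k\in\cH_u^\perp$ with $\|(\cA-is_k)Z_k\|\leqslant Cs_k^{-2-\sigma}$. They satisfy $\|\cA Z_k\|\leqslant2s_k$, and $\|e^{t\cA}Z_k\|\geqslant1/2$ for $t\leqslant cs_k^{2+\sigma}$. Given $t$, take the first $k$ for which the last inequality holds.
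\end{proof}

The exponents in Theorem \ref{main} equal $1/(2+\sigma)$ with, respectively,
\begin{equation}\label{sigma}
\sigma=\frac23,\qquad\sigma=\frac4{3(\gamma+1)},\qquad\sigma=0 .
\end{equation}
Set $h=1/s$ and $P=-h^2\Delta-1$. Indices of sequences are omitted. A \emph{$\sigma$-critical sequence} consists of numbers $h\to0$ and functions $v,w\in H^2(\Omega)$ such that $\|v\|=1$, $\|w\|=O(1)$ and, for some fixed $\delta>0$,
\begin{equation}\label{crit}
\begin{gathered}
Pv=O(h^2),\qquad Pw=hv+O(h^2)\quad\text{in }L^2(\Omega),\\
\partial_\nu v=0,\qquad h\partial_\nu w=-i\delta aw,\qquad Q:=\int_\Gamma a|w|^2=o(h^\sigma).
\end{gathered}
\end{equation}
We split $\mathbb C^N=E_0\oplus E_1$, where $E_0=\ker D$ and $E_1=\operatorname{ran}D$. Accordingly we write $U=(V,W)$ and $A=(A_{ij})_{i,j=0,1}$.

\begin{lemma}\label{reduce}
Assume \eqref{S}. If there is no $\sigma$-critical sequence, then $r(s)\leqslant Cs^{1+\sigma}$ for large $s$.
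\end{lemma}

\begin{proof}
Otherwise there are $U$ satisfying the boundary condition, with $\|U\|=1$ and $(-\Delta+A-s^2)U=o(h^{1+\sigma})$. The imaginary part of the energy identity gives $\int_\Gamma a|sW|^2=o(h^\sigma)$. Applying \eqref{S} in an eigenbasis of $D$ gives $\|W\|=O(h)$. Therefore
\[
(-\Delta+A_{00}-s^2)V=O(h),\qquad\partial_\nu V=0,\qquad\|V\|\to1 .
\]
By Green's formula, components of $V$ that belong to distinct eigenvalues of $A_{00}$ have inner product $O(h)$. By Kalman's condition, $A_{10}$ is injective on each eigenspace of $A_{00}$. Thus $\|A_{10}V\|\geqslant c$.

Along a subsequence there is an eigenvector $p\in E_1$ of $D$ such that $m=\|p\cdot A_{10}V\|\geqslant c$. Then $v=-m^{-1}p\cdot A_{10}V$ and $w=m^{-1}s\,p\cdot W$ form a critical sequence.
\end{proof}

\section{Proof of the upper bounds}

In Sections 3.1--3.3 we work under the assumptions of Theorem \ref{main}.

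\subsection{Estimates near glancing}

Let $x$ be arc length on $\Gamma$ and let $y\in[0,y_0)$ be the distance to $\Gamma$. Put
\[
\eps=h^{1/3},\qquad J=1-\kappa(x)y,\qquad X=-ih\partial_x,\qquad Y=-ih\partial_y .
\]
In this collar $JP=YJY+XJ^{-1}X-J$. Equivalently,
\[
P=P_0+h(c_1Y+c_2X),\qquad P_0=Y^2-(1-X^2)+yXc_0X,
\]
where the $c_i$ are smooth and $c_0=(J^{-2}-1)/y\geqslant2\kappa$. The measures $dx\,dy$ and $J\,dx\,dy$ give equivalent norms. Functions on the collar are assumed to belong to $H^2$ and to vanish near $y=y_0$. For such a function $u$ we write
\[
Pu=hf,\qquad\psi=u|_{y=0},\qquad b=Yu|_{y=0},\qquad m_u(x)=\|u(x,\cdot)\|_{L^2(dy)} .
\]
Its \emph{spectrum} is the set of eigenvalues $\xi$ of $X$ that occur in its Fourier series.

Fix a small $\theta_0$ and let $\eps\leqslant\theta\leqslant\theta_0$. A \emph{band of width $\theta$} is an interval contained in $\{|1-\xi^2|\leqslant4\theta^2\}$. It is \emph{regular} if $\theta=\eps$, or if $|1-\xi^2|\geqslant\theta^2/8$ on it. A \emph{cutoff of width $\theta$} is an operator $\chi=\chi(X)$ whose symbol is supported in a band of width $\theta$ and satisfies $|\chi^{(k)}|\leqslant C_k\theta^{-2k}$.

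Such a cutoff is a convolution whose kernel decays rapidly at the scale $h/\theta^2\leqslant\eps$. It is therefore bounded on $L^p_xL^2_y$, and
\begin{equation}\label{comm0}
\|[\chi,g]\|\leqslant C(h/\theta^2)^\beta\|g\|_{C^{0,\beta}},\qquad0<\beta\leqslant1 .
\end{equation}
Since $[P,\chi]=yX[c_0,\chi]X+h[c_1,\chi]Y+h[c_2,\chi]X$, it follows that
\begin{equation}\label{comm}
h^{-1}\|[P,\chi]u\|\leqslant C\big(\theta^{-2}\|yu\|+\|u\|+\|Yu\|\big).
\end{equation}
We also use \emph{pseudolocality}. Suppose that $|\partial_x^kg|\leqslant C_k\ell^{-k}$ for all $k$, with $\ell\theta^2/h\geqslant h^{-c}$ for some $c>0$. Then, up to errors $O(h^\infty)$, multiplication by $g$ moves spectra by $o(\theta^2)$, and $\chi$ moves supports by $o(\ell)$.

\begin{lemma}\label{A}
Let the spectrum of $u$ lie in a band of width $\theta$, and put $M(u)=\|u\|+|b|_\Gamma+\theta\|f\|$. Then
\begin{gather}
\theta^{-1}\|Yu\|+\theta^{-2}\|yu\|\leqslant CM(u),\label{A1}\\
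M(u)\leqslant C\big(\theta|\psi|_\Gamma+|b|_\Gamma+\theta\|f\|\big).\label{A2}
\end{gather}
If the band is regular, then also
\begin{equation}\label{A3}
\theta|\psi|_\Gamma\leqslant CM(u).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove the estimates with $f_0=h^{-1}P_0u$ in place of $f$. Indeed $\|f-f_0\|\leqslant C(\|u\|+\|Yu\|)$, and this difference is absorbed when $\theta_0$ is small. Write $M=M(u)$. We use $h\leqslant\theta^3$, the bound $\|Xu(\cdot,y)\|\geqslant\frac12\|u(\cdot,y)\|$, and the trace inequality $h|\psi|_\Gamma^2\leqslant2\|u\|\|Yu\|$.

Pairing the equation with $u$ gives
\[
\|Yu\|^2\leqslant4\theta^2\|u\|^2+h\|f_0\|\|u\|+h|b|_\Gamma|\psi|_\Gamma\leqslant C\theta^2M^2+\tfrac12\|Yu\|^2 .
\]
Hence $\|Yu\|\leqslant C\theta M$ and $h|\psi|_\Gamma^2\leqslant C\theta M^2$. The latter is \eqref{A3} when $\theta=\eps$. Pairing with $yu$ gives
\[
c\|yu\|^2\leqslant(4\theta^2\|u\|+h\|f_0\|)\|yu\|+\tfrac12h^2|\psi|_\Gamma^2,
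\]
which completes the proof of \eqref{A1}.

Pairing with $\partial_yu$ gives the Rellich identity
\begin{equation}\label{rellich}
|b|_\Gamma^2+\langle(1-X^2)\psi,\psi\rangle_\Gamma=\iint2\kappa J^{-3}|Xu|^2\,dx\,dy+2\re\iint f_0\,h\partial_y\bar u\,dx\,dy,
\end{equation}
which holds whatever the spectrum of $u$. Here the last term is $O(\theta\|f_0\|M)$. Since $\kappa>0$, we obtain \eqref{A2}. On a regular band with $\theta>\eps$, the symbol $1-\xi^2$ has constant sign and size $\theta^2$, and we obtain \eqref{A3}.
\end{proof}

Let $\varphi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. For the dyadic widths $\theta=2^k\eps\leqslant\theta_0$ set
\[
G^\pm_\theta=\varphi\big((1-X^2)/\theta^2\big)\mathbf 1_{\pm X>0}.
\]
Split each difference $G^\pm_\theta-G^\pm_{\theta/2}$, $\theta>\eps$, according to the sign of $1-X^2$. Together with $G^\pm_\eps$, this gives cutoffs $\chi_j$ of widths $\theta_j$. There are at most four of each width. Their supports have bounded overlap and lie well inside regular bands.

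\begin{lemma}\label{B}
If $\|u\|+\|h\nabla u\|+\|f\|+|b|_\Gamma=O(1)$, then
\[
\sum_j\|[P,\chi_j]u\|^2+\sum_{\theta,\pm}\|[P,G^\pm_\theta]u\|^2=O(h^2).
\]
\end{lemma}

\begin{proof}
Put $r_j=h^{-1}\|[P,\chi_j]u\|$ and fix $\theta_1\ll\theta_0$. By \eqref{comm}, the terms of width at least $\theta_1$ are harmless. For the other terms, pseudolocality lets us replace $u$ in \eqref{comm} by the sum of the boundedly many $\chi_iu$ with $\theta_i\asymp\theta_j$. By \eqref{A1},
\[
r_j\leqslant C\sum_{\theta_i\asymp\theta_j}M(\chi_iu)+O(h^\infty),\qquad
M(\chi_iu)\leqslant\|\chi_iu\|+|\chi_ib|_\Gamma+\theta_i\|\chi_if\|+\theta_ir_i .
\]
Square and sum. For small $\theta_1$ the terms $\theta_ir_i$ are absorbed, so $\sum r_j^2+\sum M(\chi_iu)^2=O(1)$. The symbol of $G^\pm_\theta$ is locally constant except where $|1-\xi^2|\asymp\theta^2$. Its commutator therefore obeys the same bound as that of a $\chi_j$ of width $\theta$.
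\end{proof}

\begin{lemma}\label{C}
Let the spectrum of $u$ lie in a band of width $\theta$. Put $\Pi=\int_\Gamma|b\psi|$ and $B^2=\|u\|^2+\|f\|^2+\Pi$. Then $m_u+m_{Xu}\leqslant CB$, and for all $x,x'$,
\begin{equation}\label{flux}
m_u(x)^2\leqslant C\big(m_u(x')^2+|x-x'|^{1/2}\|f\|B+\Pi+\theta^2B^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(x)=\re\int J^{-1}Xu\,\bar u\,dy$. Multiplying the equation by $J\bar u$ and taking imaginary parts gives
\[
\Phi'=\re(b\bar\psi)-\im\int Jf\bar u\,dy .
\]
The band lies near one of the points $\pm1$. Bernstein's inequality gives $\sup m_{(X\mp1)u}\leqslant C\theta^2\sup m_u$. Thus $\pm\Phi=\int J^{-1}|u|^2dy+O(\theta^2\sup m_u^2)$. Both assertions follow by integrating $\Phi'$.
\end{proof}

\subsection{The glancing part of a solution}

Consider a sequence $u\in H^2(\Omega)$ such that, for a fixed $\delta\geqslant0$,
\begin{equation}\label{seq}
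Pu=hf,\qquad\|u\|+\|f\|=O(1),\qquad h\partial_\nu u=-i\delta au,\qquad Q_u:=\delta\int_\Gamma a|u|^2\to0 .
\end{equation}
The energy identity gives $\|h\nabla u\|=O(1)$, and hence $|u|_\Gamma=O(h^{-1/2})$.

Let $\zeta(y)$ equal $1$ for $y\leqslant y_0/2$ and vanish near $y_0$. Let $\chi_*=\varphi\big((1-X^2)/8\theta_0^2\big)$. If $\theta_0$ is small, $P_0$ is coercive on functions supported in $y\geqslant y_0/4$ whose spectrum lies in $\supp\chi_*$. So $\chi_*u$ and $Y\chi_*u$ are $O(h)$ on $\supp\zeta'$, and
\begin{equation}\label{collar}
[P,\zeta]u=O(h),\qquad\chi_*[P,\zeta]u=O(h^2).
\end{equation}

Take any sequence $\vartheta\to0$ with $\vartheta\geqslant(h+Q_u)^{1/10}$. The number of dyadic widths in $[\vartheta,\vartheta^{1/2}]$ tends to infinity. By Lemma \ref{B}, one of them, denoted $\theta_*$, satisfies $[P,G^\pm_{\theta_*}]\zeta u=o(h)$. The same $\theta_*$ can be chosen for two sequences at once. With the notation $u_\pm=G^\pm_{\theta_*}\zeta u$, we obtain
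\begin{equation}\label{gl}
Pu_\pm=h\big(f_\pm+o(1)\big).
\end{equation}

\begin{lemma}\label{D}
Assume \eqref{seq} with $\delta>0$. Then the quantity $\Pi$ of Lemma \ref{C} tends to zero for $u_\pm$. Moreover $\|\rho u_\pm\|\to0$ for every fixed $\rho\in C_c^\infty(\{a>0\})$.
\end{lemma}

\begin{proof}
Write $G=G^\pm_{\theta_*}$ and $\psi=u|_\Gamma$. The Cauchy data of $u_\pm$ are $G\psi$ and $\delta G(a\psi)$. Since $\sqrt a\in C^{0,1/2}$, \eqref{comm0} gives $\|[G,\sqrt a]\|\leqslant Ch^{1/2}/\theta_*$. Commuting $\sqrt a$ with $G$ in each factor, we find
\[
\Pi\leqslant CQ_u^{1/2}\big(Q_u^{1/2}+h^{1/2}\theta_*^{-1}|\psi|_\Gamma\big)\to0 .
\]
Lemma \ref{B}, applied to $\rho\zeta u$, shows that $PG\rho\zeta u=O(h)$. By \eqref{A2},
\[
\|G\rho\zeta u\|\leqslant C\big(\theta_*|\rho\psi|_\Gamma+|a\psi|_\Gamma+\theta_*\big)\to0 .
\]
Finally $\|[G,\rho]\|\to0$.
\end{proof}

\begin{proposition}\label{scalar}
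Under the assumptions of Theorem \ref{main}, estimate \eqref{S} holds.
\end{proposition}

\begin{proof}
Otherwise there is a sequence with $\|u\|=1$ and $Pu=o(h)$ that satisfies the boundary condition. It satisfies \eqref{seq} by the energy identity. By Lemma \ref{D}, $m_{u_\pm}$ tends to zero along some sequence of points. Then \eqref{flux} and \eqref{gl} give $u_\pm\to0$. Since $\vartheta$ may tend to zero arbitrarily slowly, a semiclassical measure of $u$ has no mass on the glancing set.

Away from that set we use the classical description of such measures \cite{GL,Mi}. The measure is carried by interior chords, which are all transversal here, and is invariant along them. At a transversal reflection the incoming and outgoing fluxes agree if $h\partial_\nu u\to0$ in $L^2$. Both fluxes vanish where also $u|_\Gamma\to0$, hence on $\{a>0\}$. Every trajectory meets this set, so the measure is zero. This contradicts $\|u\|=1$.
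\end{proof}

\subsection{Upper bounds in Theorem \ref{main}}

By Lemmas \ref{BT} and \ref{reduce}, it suffices to exclude $\sigma$-critical sequences, with $\sigma$ as in \eqref{sigma}. Suppose that $(v,w)$ is one. Both functions satisfy \eqref{seq}, with $\delta=0$ for $v$. Choose a common $\theta_*\geqslant(h+Q)^{1/10}$. Then
\[
Pv_\pm=o(h),\qquad Pw_\pm=h\big(v_\pm+o(1)\big).
\]
Set $v_j=\chi_j\zeta v$ and $B_j=\|v_j\|+h^{-1}\|Pv_j\|$. Lemmas \ref{B} and \ref{C} give
\begin{equation}\label{Bj}
\sum_jB_j^2\leqslant C,\qquad m_{v_j}+m_{Xv_j}\leqslant CB_j .
\end{equation}

\medskip\noindent\emph{Step 1: $v$ has glancing mass at every point of $\Gamma$.}
Let $v^\circ=v-v_+-v_-$. Write $1-G^+_{\theta_*}-G^-_{\theta_*}$ as the sum of two multipliers $\chi$, on whose supports $1-\xi^2\geqslant\theta_*^2$ and $1-\xi^2\leqslant-\theta_*^2$ respectively. For each of them $P\chi\zeta v=O(h\theta_*^{-2})$. Hence \eqref{rellich} gives $|v^\circ|_\Gamma\leqslant C\theta_*^{-2}$. Since $Pv^\circ=o(h)$ and $\partial_\nu v^\circ=0$, Green's formula yields
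\[
\langle v,v^\circ\rangle=h^{-1}\langle w,Pv^\circ\rangle+i\delta\langle aw,v^\circ\rangle_\Gamma+O(h)=o(1)+O(Q^{1/2}\theta_*^{-2})=o(1).
\]
Along a subsequence, one of $v_\pm$ is therefore bounded away from zero in norm, say $v_+$. By \eqref{flux},
\begin{equation}\label{equi}
c\leqslant m_{v_+}(x)\leqslant C\qquad\text{for all }x\in\Gamma .
\end{equation}

\medskip\noindent\emph{Step 2: the case $\sigma=2/3$, for any $a$.}
By \eqref{A3} and \eqref{Bj},
\[
|v|_\Gamma^2\leqslant C\sum\theta_j^{-2}B_j^2+C\theta_*^{-4}\leqslant C\eps^{-2},
\]
which is the bound of \cite{Ta}. Green's formula for $w$ and $v$ gives $1\leqslant CQ^{1/2}\eps^{-1}+O(h)$. This contradicts $Q=o(\eps^2)$.

\medskip\noindent\emph{Step 3: $a$ vanishes on an arc and $\sigma=0$.}
Let $I$ be a component of $\Gamma\setminus\supp a$ and let $\eta>0$ be small. Within distance $\eta$ of each end of $I$ there is an arc on which $a>0$. Lemma \ref{D} and \eqref{flux} show that
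\[
m_{w_+}^2\leqslant C\eta^{1/2}+o(1)
\]
within distance $\eta$ of the ends, with $C$ independent of $\eta$. Choose $q\in C_c^\infty(I)$ with $q\geqslant0$ and $\int|q'|=2$, equal to $1$ except within distance $\eta$ of the ends. Pair the equation for $w_+$ with $qv_+$.

The boundary term tends to zero. Indeed $qa=0$, so $|qG^+_{\theta_*}(aw)|_\Gamma\leqslant C_\eta h\theta_*^{-2}$, while $|v_+|_\Gamma\leqslant Ch^{-1/2}$. Since $h^{-1}[P,q]=-2iq'J^{-2}X+O(h)$, we obtain
\[
c\int q\leqslant\langle v_+,qv_+\rangle\leqslant C\int|q'|\,m_{w_+}m_{Xv_+}\,dx+o(1)\leqslant C\eta^{1/4}+o(1).
\]
This is impossible for small $\eta$.

\medskip\noindent\emph{Step 4: a zero of order $\gamma$, local smallness of $w$.}
Place the zero at $x=0$. Now $Q=o(\eps^{4/(1+\gamma)})$. We have $v_+=\sum v_j$, where $j$ runs over the cutoffs on $\xi>0$ with $\theta_j\leqslant\theta_*$. We examine each $v_j$ on its own interval. For these $j$ put
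\[
\ell_j=\theta_j^{2/(1+\gamma)},\qquad Q_j=\int_{\ell_j/2}^{3\ell_j}a\,|w(x,0)|^2dx,\qquad e_j=\frac{Q_j^{1/2}+\theta_j}{\ell_j}.
\]
The intervals have bounded overlap and $\ell_j^2\geqslant\eps^{4/(1+\gamma)}$. Also $\theta_j/\ell_j$ is a positive power of $\theta_j$, because $\gamma>1$. Hence
\begin{equation}\label{ej}
\sum_je_j^2\to0 .
\end{equation}

Fix $j$ and write $\theta=\theta_j$, $\ell=\ell_j$. All constants below are independent of $j$. Pseudolocality applies, since $\ell\theta^2/h\geqslant\eps^{-(\gamma-1)/(\gamma+1)}$. For a large integer $K$, choose cutoffs $\chi^0=\chi_j,\chi^1,\dots,\chi^K$ of width $\theta$, all supported in one regular band. Choose also smooth functions $\rho^0,\dots,\rho^K$ of $x/\ell$, supported in $(\ell/2,3\ell)$, with $\rho^0=1$ near $[\ell,2\ell]$. In both families, each member is to equal $1$ near the support of the preceding one.

Set $u^k=\chi^k\rho^k\zeta w$ and define $r^k$ by
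\[
Pu^k=h\big(\chi^k\rho^k\zeta v+r^k\big).
\]
By \eqref{Bj} and pseudolocality, $\|\chi^k\rho^k\zeta v\|\leqslant C\ell^{1/2}$. By \eqref{crit} and \eqref{collar},
\[
r^k=h^{-1}[P,\chi^k\rho^k]\zeta w+O(h).
\]
In particular $\|r^K\|\leqslant C\theta^{-2}$, so $M(u^K)\leqslant C\theta^{-1}$. For $k<K$ we may replace $\zeta w$ by $u^{k+1}$ in the commutator. Then \eqref{comm} and \eqref{A1} give
\[
\|r^k\|\leqslant C\ell^{-1}M(u^{k+1})+Ch .
\]
On $\supp\rho^k$ we have $a\asymp\ell^\gamma=\theta^2/\ell$. Therefore
\[
\theta|u^k|_\Gamma\leqslant C\ell^{1/2}Q_j^{1/2},\qquad|Yu^k|_\Gamma\leqslant C\ell^{\gamma/2}Q_j^{1/2}.
\]
Inserting these bounds in \eqref{A2}, we find
\[
M(u^k)\leqslant C\ell^{3/2}e_j+C(\theta/\ell)M(u^{k+1}).
\]
Take $K$, depending only on $\gamma$, so large that $(\theta/\ell)^{K-1}\theta^{-1}\leqslant\theta\ell^{1/2}$. Iteration gives $M(u^0)+M(u^1)\leqslant C\ell^{3/2}e_j$. Consequently
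\begin{equation}\label{small}
\|u^0\|\leqslant C\ell^{3/2}e_j,\qquad\|r^0\|\leqslant C\ell^{1/2}e_j,\qquad|Yu^0|_\Gamma\leqslant C\theta\ell^{1/2}e_j .
\end{equation}

\medskip\noindent\emph{Step 5: a zero of order $\gamma$, conclusion.}
Let $q\geqslant0$ be a smooth function of $x/\ell$, supported in $[\ell,2\ell]$, with $\int q=\ell$. Put $z=qv_j$. Then $\partial_\nu z=0$, and \eqref{Bj} gives
\[
\|z\|\leqslant C\ell^{1/2}B_j,\qquad h^{-1}\|Pz\|\leqslant C\ell^{-1/2}B_j .
\]
Since $z=\chi^1z+O(h^\infty)$ in $H^2$ and $\theta\leqslant\ell$, estimate \eqref{A3} yields
\[
|z|_\Gamma\leqslant C\theta^{-1}\ell^{1/2}B_j+O(h^\infty).
\]
Moreover $q\chi^0\rho^0\zeta v=qv_j+O(h^\infty)$. Green's formula for $u^0$ and $z$, together with \eqref{small}, now gives
\[
c\int q\,m_{v_j}^2\leqslant h^{-1}\|u^0\|\|Pz\|+\|r^0\|\|z\|+|Yu^0|_\Gamma|z|_\Gamma+O(h^\infty)\leqslant C\ell e_jB_j+O(h^\infty).
\]
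So $m_{v_j}^2\leqslant Ce_jB_j+O(h^\infty)$ at some point of $[\ell_j,2\ell_j]$.

Fix a small $\eta>0$. Eventually all these points lie in $(0,\eta)$. By \eqref{flux}, \eqref{Bj} and \eqref{ej},
\[
\sum_j\sup_{(0,\eta)}m_{v_j}^2\leqslant C\sum_j\big(e_jB_j+(\eta^{1/2}+\theta_*^2)B_j^2\big)+o(1)\leqslant C\eta^{1/2}+o(1).
\]
Take $\rho\in C_c^\infty(0,\eta)$ with $0\leqslant\rho\leqslant1$ and $\int\rho^2\geqslant\eta/2$. Up to $O(h^\infty)$, the spectra of the functions $\rho v_j$ have bounded overlap. With \eqref{equi} we conclude that
\[
c\eta\leqslant\|\rho v_+\|^2\leqslant C\sum_j\|\rho v_j\|^2+o(1)\leqslant C\eta^{3/2}+o(1),
\]
where $c$ and $C$ do not depend on $\eta$. This contradiction completes the proof of the upper bounds in Theorem \ref{main}. \qed

\subsection{The upper bound in Theorem \ref{main2}}

Let $(v,w)$ be a $0$-critical sequence. Since $a>0$, both $w|_\Gamma$ and $h\partial_\nu w$ tend to zero in $L^2(\Gamma)$. Along a subsequence, let $\mu_v$, $\mu_w$ and $\mu_{wv}$ be the semiclassical measures and the joint measure on $T^*\Omega$. Pairing the equation for $w$ with $\mathrm{Op}_h(q)v$ gives
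\begin{equation}\label{meas}
\int q\,d\mu_v\leqslant2\int|\xi\cdot\nabla_xq|\,d|\mu_{wv}|,\qquad0\leqslant q\in C_c^\infty(T^*\Omega).
\end{equation}

Fix a transversal chord. Near either end, let $\chi$ be a tangential cutoff supported in the hyperbolic region. Then $\chi w$ solves an equation that is strictly hyperbolic with respect to the distance $y$ to $\Gamma$. Its Cauchy data are $o(1)$ and its source is $O(h)$ in $L^2$. The energy estimate gives $\|\chi w(\cdot,y)\|\leqslant Cy^{1/2}+o(1)$. In a thin tube of nearby chords, the layer $\{0<y<\eta\}$ therefore has $\mu_w$-measure $O(\eta^2)$.

Take $q$ supported in the tube and constant along each chord, except in this layer, where it is cut off with $|\xi\cdot\nabla_xq|\leqslant C/\eta$. By the Cauchy--Schwarz inequality, the right side of \eqref{meas} is at most $C\mu_v(\{0<y<\eta\})^{1/2}$. This tends to zero with $\eta$. Thus $\mu_v$ vanishes near every transversal chord.

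We now use the Melrose--Sj\"ostrand propagation theorem for the Neumann condition, in its $L^2$ form (\cite{MS}, \cite[Section 3]{BLR}; see also \cite{BL}). Let $v$ be bounded, with $Pv=o(h)$ and $\partial_\nu v=0$. If every generalized ray passes through an interior point of phase space near which $\mu_v=0$, then $\|v\|\to0$. In our situation this contradicts $\|v\|=1$. Lemmas \ref{BT} and \ref{reduce} give $\mathcal N(t)\leqslant Ct^{-1/2}$. \qed

\section{Examples of application}

\begin{example}[The disc]
The reflection points of a trajectory in the disc form an orbit of a nontrivial rotation. They cannot all lie in an arc shorter than a half circle. Theorem \ref{main} therefore applies whenever the zeros of $a$ lie in such an arc, and it gives the table in Section 1. As $\gamma$ runs over $(1,\infty)$, the exponent takes every value in $(3/8,1/2)$.
\end{example}

\begin{example}[Convex domains]
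In any planar convex domain with $\kappa>0$, the control assumption is automatic if $a$ has at most one zero. A smooth coefficient with a single nondegenerate zero thus gives the exponent $9/22$. More generally, parts (i) and (ii) of Theorem \ref{main} cover every smooth coefficient that satisfies the control assumption and has no zero of infinite order.
\end{example}

\begin{example}[Generic non-convex domains]
We prove the last assertion of Theorem \ref{main2}. Let $l$ be a line that is tangent to the curve $\Gamma$ at some point. Call $x\in l\cap\Gamma$ \emph{special} in each of the following cases:
\begin{enumerate}
\item[(a)] $l$ is tangent at $x$ and $\kappa(x)=0$;
\item[(b)] $l$ is normal at $x$;
\item[(c)] $l$ is oblique at $x$, and its reflection at $x$ is again a tangent line of $\Gamma$.
\end{enumerate}
For a residual set of curves, the zeros of $\kappa$ are simple and no tangent line carries two special points.

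To see this, parametrize the line by the two points. Case (a) imposes two equations, and case (b) imposes one. Case (c) adds one point and two equations. If neither point is of type (a), the tangency of $l$ adds one more point and two more equations. All the points involved are distinct, and each equation can be solved for a separate jet coordinate. In every combination the equations outnumber the points. The multijet transversality theorem \cite[Chapter II]{GG} therefore excludes these configurations, and likewise excludes $\kappa=\kappa'=0$.

Take such a curve, and assume that it is not convex. Then $\kappa<0$ somewhere, so no ray glides forever. Every ray thus contains a maximal straight segment. Each end of such a segment is either an inflection point at which gliding begins or ends, or a transversal reflection. If the ray contained no transversal chord, all its maximal segments would lie on tangent lines. Both ends of each segment would then be special, which is impossible.
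\end{example}

\section{Optimality by quasimode analysis}

\subsection{Optimality}

We first prove $r(s_k)\geqslant cs_k$, which gives $\mathcal N(t)\geqslant ct^{-1/2}$ in both theorems. Let $v$ be a normalized Neumann eigenfunction with eigenvalue $\mu$. Let $e\in E_0$ be a unit eigenvector of $A_{00}$ with eigenvalue $\lambda$, and put $s^2=\mu+\lambda$. By \eqref{S} and the Fredholm alternative, the equation $(\Delta+s^2)W=A_{10}e\,v$ has a solution $W=O(1/s)$ that satisfies the damped boundary condition. Then $U=(ev,W)$ has residual $O(1/s)$. By Weyl's law, the successive frequencies have bounded ratios.

This construction is not accurate enough for cases (i) and (ii). We replace it by an approximate Jordan chain of length three.

\begin{lemma}\label{chain}
Assume \eqref{S} and let $0\leqslant\sigma\leqslant1$. Let $h\to0$, and suppose that real numbers $\mu\sim h^{-2}$, complex numbers $\beta=O(h)$ and smooth functions $v,w,z$ satisfy
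\begin{gather*}
\|v\|\asymp1,\qquad\|w\|=O(h),\qquad\|z\|=O(h^2),\qquad\partial_\nu v=\partial_\nu z=0,\\
(-\Delta-\mu)v=O(h^2),\quad(-\Delta-\mu)w=v+O(h^2),\quad(-\Delta-\mu)z=w-\beta v+O(h^2),
\end{gather*}
and
\begin{equation}\label{cost}
\int_\Gamma\big(a^{-1}|\partial_\nu w|^2+h^{-2}a|w|^2\big)\leqslant Ch^\sigma .
\end{equation}
Then $r(s)\geqslant cs^{1+\sigma}$ for some $s\sim1/h$.
\end{lemma}

\begin{proof}
Green's formula gives
\[
\beta\|v\|^2=\langle w,v\rangle+O(h^2)=\langle w,(-\Delta-\mu)w\rangle+O(h^2).
\]
Hence $|\im\beta|\leqslant C\int_\Gamma|w\,\partial_\nu w|+Ch^2\leqslant Ch^{1+\sigma}$.

Fix an eigenvalue $\lambda$ of $A_{00}$. Let $e$ be a unit eigenvector of the compression of $A_{01}A_{10}$ to $\ker(A_{00}-\lambda)$, and put $p=A_{10}e$. Then $A_{01}p=|p|^2e+(A_{00}-\lambda)e'$ for some $e'\in E_0$. Define
\[
s^2=\mu+\lambda-|p|^2\re\beta,\qquad V=(e+\beta e')v+A_{01}p\,z,\qquad W=-p\,w .
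\]
Direct substitution gives
\begin{align*}
(-\Delta+A_{00}-s^2)V+A_{01}W&=-i|p|^2(\im\beta)\,ev+O(h^2),\\
(-\Delta+A_{11}-s^2)W+A_{10}V&=O(h).
\end{align*}
By \eqref{S}, we can reduce the second residual to $O(h^2)$ by adding to $W$ a term of size $O(h^2)$ that satisfies the damped boundary condition. We obtain $U$ with $\|U\|\asymp1$ and
\[
(-\Delta+A-s^2)U=F=O(h^{1+\sigma}),\qquad\partial_\nu U+isaDU=\sqrt a\,g .
\]
Here $g$ takes values in $E_1$, and $|g|_\Gamma^2\leqslant Ch^\sigma$ by \eqref{cost}.

We may assume $r(s)<\infty$. Let $Z$ solve the adjoint problem
\[
(-\Delta+A-s^2)Z=U,\qquad\partial_\nu Z-isaDZ=0 .
\]
Then $\|Z\|\leqslant Cr(s)$, and the energy identity gives $s|(aD)^{1/2}Z|_\Gamma^2\leqslant Cr(s)$. Therefore
\[
\|U\|^2=\langle F,Z\rangle+\langle g,\sqrt aZ\rangle_\Gamma\leqslant Ch^{1+\sigma}r(s)+C\big(h^{1+\sigma}r(s)\big)^{1/2},
\]
which proves the claim.
\end{proof}

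Thus $w$ need not satisfy the feedback condition; only \eqref{cost} matters. We shall impose on it the Neumann condition near the zeros of $a$ and the Dirichlet condition away from them.

\begin{proposition}\label{wkb}
In cases {\rm(i)} and {\rm(ii)} of Theorem \ref{main}, the hypotheses of Lemma \ref{chain} hold, with $\sigma$ given by \eqref{sigma}, along a sequence $h_k\sim|\Gamma|/(2\pi k)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the boundary layer.}
Let $-\lambda_0$ be the first zero of $\mathrm{Ai}'$. Put $\eps=h^{1/3}$, $y=\eps^2\tau$ and
\[
\Theta(x)=\frac xh-\frac{\lambda_0}{2\eps}\int_0^x(2\kappa)^{2/3}.
\]
Define $h_k$ by $\Theta(|\Gamma|)=2\pi k$, so that $e^{i\Theta}$ is periodic. Expanding the operator gives $e^{-i\Theta}Pe^{i\Theta}=\eps^2T$, where
\[
T=\cK-2i\eps\partial_x+\eps^2\mathcal B,\qquad\cK=-\partial_\tau^2+2\kappa\tau-\lambda_0(2\kappa)^{2/3}.
\]
Here $\mathcal B$ is a differential operator in $\partial_\tau$ and $\eps\partial_x$. Its coefficients are polynomials in $\tau$ whose coefficients are smooth functions of $(x,\eps^2\tau,\eps)$. We extend these functions beyond the collar with bounded derivatives.

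For each $x$, the kernel of the Neumann realization $\cK_N$ on $\tau>0$ is spanned by $\mathrm{Ai}((2\kappa)^{1/3}\tau-\lambda_0)$. Let $\phi(x,\tau)$ be this function normalized in $L^2(d\tau)$. Since $\phi$ is real, $\partial_x\phi\perp\phi$. The operator $\cK_N$ is invertible on $\phi^\perp$. The Dirichlet realization $\cK_D$ is positive definite. Both inverses preserve the Schwartz class on $[0,\infty)$ and depend smoothly on $x$.

Let $\eps^{1-c}\leqslant\ell\leqslant1$ for some fixed $c>0$. Denote by $\cS_\ell$ the families $u(x,\tau)$ for which every $(\ell\partial_x)^ju$ is bounded in the Schwartz class in $\tau$, uniformly in $x$ and $h$. Both $\mathcal B$ and $\ell\partial_x$ preserve $\cS_\ell$. We write $\equiv$ for equality modulo $\eps^{30}\cS_\ell$. Each iteration below gains a factor $\eps/\ell$ and is stopped after finitely many steps.

\medskip\noindent\emph{Step 2: the Neumann problem.}
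Given $F\in\cS_\ell$, write $F=F_0(x)\phi+F^\perp$ with $F^\perp\perp\phi$. Let $\bar F$ be the mean of $F_0$, and let $\alpha$ be a bounded periodic solution of $-2i\alpha'=F_0-\bar F$. Then
\[
u=\alpha\phi+\eps\cK_N^{-1}\big(F^\perp+2i\alpha\,\partial_x\phi\big)\in\cS_\ell
\]
satisfies $\partial_\tau u|_{\tau=0}=0$ and
\begin{equation}\label{step}
Tu-\eps(F-\bar F\phi)\in\eps(\eps/\ell)\cS_\ell .
\end{equation}

Taking $\ell=1$, $F=0$ and $\alpha=1$ gives $\hat v\in\phi+\eps\cS_1$ with $T\hat v\in\eps^2\cS_1$. Suppose inductively that $(T-\eps\omega)\hat v=\eps^{j+1}F$, with $j\geqslant1$, $F\in\cS_1$ and $\omega=O(\eps)$. Replace $\hat v$ by $\hat v-\eps^ju$ and $\omega$ by $\omega+\eps^j\bar F$. By \eqref{step}, this gains one power of $\eps$. We arrive at
\[
\widetilde T\hat v\equiv0,\qquad\widetilde T=T-\eps\omega,\qquad\hat v\in\phi+\eps\cS_1,\qquad\partial_\tau\hat v|_{\tau=0}=0 .
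\]
Relation \eqref{step} remains true with $\widetilde T$ and $\hat v$ in place of $T$ and $\phi$. Iterating it, we find for each $F\in\cS_\ell$ a function $u\in\cS_\ell$ and a bounded constant $\hat\beta$ such that
\begin{equation}\label{neu}
\widetilde Tu\equiv\eps(F-\hat\beta\hat v),\qquad\partial_\tau u|_{\tau=0}=0 .
\end{equation}

On a proper arc no mean needs to be subtracted. On a fixed arc around each zero $x_i$ we therefore obtain $\hat w_i$ with
\[
\widetilde T\hat w_i\equiv\eps\hat v,\qquad\partial_\tau\hat w_i|_{\tau=0}=0,\qquad\hat w_i\in\tfrac i2(x-x_i)\phi+\eps\cS_1 .
\]

\medskip\noindent\emph{Step 3: the Dirichlet problem and gluing.}
The operator $\widetilde T-\cK$ maps $\cS_\ell$ into $(\eps/\ell)\cS_\ell$. A finite Neumann series in $\cK_D^{-1}(\widetilde T-\cK)$ therefore solves
\begin{equation}\label{dir}
\widetilde Tu\equiv F,\qquad u|_{\tau=0}=0
\end{equation}
in $\cS_\ell$, \emph{without enlarging the support in $x$}. Let $\hat w_D\in\eps\cS_1$ be the solution for $F=\eps\hat v$. In case (i) we take $\hat w=\hat w_D$ and $\ell=1$.

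In case (ii) put $\ell_i=\eps^{2/(1+\gamma_i)}$ and $\ell=\min\ell_i$. This choice is admissible because $\gamma_i>1$. With $\rho_i=\varphi((x-x_i)/\ell_i)$, set
\[
\hat w=\hat w_D+\sum_i\rho_i(\hat w_i-\hat w_D)-u,
\]
where $u$ solves \eqref{dir} with $F=\sum_i[\widetilde T,\rho_i](\hat w_i-\hat w_D)$. On $\supp\rho_i$ we have $\hat w_i-\hat w_D\in\ell_i\cS_{\ell_i}$, and the commutator gains a factor $\eps/\ell_i$. So $F$ and $u$ belong to $\eps\cS_\ell$ and are supported where $\ell_i\leqslant|x-x_i|\leqslant2\ell_i$ for some $i$.

In both cases $\hat w\in\cS_\ell$ and $\widetilde T\hat w\equiv\eps\hat v$. At $\tau=0$ we have
\begin{equation}\label{data}
|\hat w|\leqslant C\sum_i\ell_i\mathbf 1_{|x-x_i|\leqslant2\ell_i},\qquad|\partial_\tau\hat w|\leqslant C\eps,\qquad\partial_\tau\hat w=0\ \text{ if }|x-x_i|\leqslant\ell_i .
\end{equation}
Finally, let $(\hat z,\hat\beta)$ solve \eqref{neu} with $F=\hat w$.

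\medskip\noindent\emph{Step 4: return to $\Omega$.}
Put
\[
(v,w,z)=\eps^{-1}\zeta(y)e^{i\Theta(x)}\,(\hat v,h\hat w,h^2\hat z)(x,y/\eps^2),\qquad\mu=h^{-2}+h^{-1}\omega,\qquad\beta=h\hat\beta .
\]
The operator $-\Delta-\mu$ corresponds to $\eps^{-4}\widetilde T$, and the cutoff $\zeta$ produces errors $O(h^\infty)$. So the norm bounds of Lemma \ref{chain} hold, and its three equations hold with errors $O(h^8)$. Since $v$ satisfies the Neumann condition, $\im\mu=O(h^8)$, and we may replace $\mu$ by its real part.

By \eqref{data}, the left side of \eqref{cost} is at most
\[
C\eps^2\int_{\{|x-x_i|\geqslant\ell_i\ \forall i\}}\frac{dx}a+C\eps^{-2}\sum_i\ell_i^{3+\gamma_i}\leqslant C\Big(\eps^2+\sum_i\ell_i^2\Big),
\]
because $\ell_i^{1+\gamma_i}=\eps^2$. This is $O(h^{2/3})$ in case (i) and $O(h^{4/(3(\gamma+1))})$ in case (ii).
\end{proof}

Proposition \ref{wkb} and Lemmas \ref{chain} and \ref{BT} give the remaining lower bounds. This completes the proofs of Theorems \ref{main} and \ref{main2}.

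\subsection{Conclusion}

Kalman's condition and the geometric control condition do not determine the decay rate of \eqref{sys}. In a strictly convex planar domain, the rate is set by how long a whispering gallery wave can feed the damped components before the feedback suppresses them. The following questions remain open.
\begin{enumerate}
\item Theorem \ref{main} does not give the exact rate for zeros of order one or for isolated zeros of infinite order. The heuristic of Section 1 suggests that in general the resolvent grows like $s^2/\Lambda(s)$. Here $\Lambda(s)$ is the measure of the set of pairs of boundary points joined by an arc on which $\int a\leqslant s^{-2/3}$. We have not proved this formula.
\item What is the rate in a convex domain whose curvature vanishes at a point?
\item What replaces Theorem \ref{main}(ii) when $n\geqslant3$? The answer should involve the way in which the geodesics of $\Gamma$ meet the zero set of $a$.
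\end{enumerate}

\end{document}
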